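\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{A Tight Bound on the Broker's Profit without Lotteries\\
under Seller--Buyer Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a broker who buys items from single-item sellers and resells them to additive buyers,
using a dominant-strategy incentive-compatible (DSIC) and individually rational mechanism.
When all values are independent, Chen, Li and Li obtain an 8-approximation to the optimal profit
by mixing two deterministic mechanisms.
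In auctions, deterministic mechanisms give a constant approximation as soon as different
{\em items} are independent.
We show that this extension fails for the broker.

For integer values in $\{0,\dots,H\}$, we construct markets with one buyer and two i.i.d.\ items,
where the only correlation is between the seller's and the buyer's value for the same item,
in which every mixture of deterministic DSIC mechanisms earns an $O(1/H)$ fraction of the optimal profit.
This is tight up to a constant, since posted prices always earn a $1/H$ fraction.
In the same markets, every such mixture that breaks even in expectation realizes an
$O(1/\sqrt H)$ fraction of the first-best gain-from-trade,
while a profitable mechanism with lotteries realizes a constant fraction.
The results follow from a reduction that amplifies small revenue gaps in auctions
into linear gaps in two-sided markets.
It also shows that, in this class of markets, a constant approximation requires
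menus of size $H^{\Omega(1)}$ in the worst case.
\end{abstract}

\section{Introduction}
In a two-sided market, a {\em broker} stands between sellers who own items and buyers who want them.
Her {\em profit} is what she collects from one side less what she pays to the other,
and she must elicit private values from both.
Chen, Li and Li \cite{CLL19} showed that simple mechanisms do this well.
If the buyers are additive and all values are independent, then randomizing between two deterministic
mechanisms, one trading each item separately and one charging entry fees,
earns at least $1/8$ of the optimal profit.

Their mechanism builds on the auction of Yao \cite{Yao15}, whose guarantee needs less.
It assumes that different items are independent,
and allows arbitrary correlation among the agents' values for the same item.
This weaker assumption suits the markets that motivate the broker's problem.
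A used car in good condition is worth more both to its owner and to a buyer,
while its condition says little about another car.
It is thus natural to ask whether the result of \cite{CLL19} extends to independent items,
perhaps with a worse constant or with other deterministic mechanisms.

Two special cases suggest that it should.
With one buyer and one item, a deterministic mechanism is optimal under any correlation.\footnote{The
best payments are linear in the allocation rule, and thresholding a monotone rule at a uniformly random
level writes it as an average of deterministic monotone rules.}
With one buyer and independent items whose sellers' values are public,
conditioning on those values gives a production-cost market to which the 8-approximation
of \cite{CLL19} applies.
We show that with two items and strategic sellers the answer is no, and we determine the order of the loss.

\subsection{Main Results and Techniques}
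All mechanisms are {\em dominant-strategy incentive-compatible} (DSIC) and
{\em individually rational} (IR) at every valuation profile, as in \cite{CLL19}.
All values are integers in $\{0,\dots,H\}$.
We first give a reduction from single-buyer auctions to two-sided markets.
The {\em stock} of an auction is the sum, over the items, of the largest probability with which the item is ever allocated.

\smallskip
{\em Theorem \ref{thm:reduction} (Informal).
Suppose that, for some additive buyer with $m\ge2$ i.i.d.\ bounded integer values,
the revenue per unit of stock of a class of menus is bounded away from the optimal revenue per item.
Then there are two-sided markets with $m$ i.i.d.\ items and seller--buyer correlation
in which a broker restricted to that class loses a factor $\Omega(H)$.
The hidden constant depends on $m$ and on the auction gap.}
\smallskip

We apply the reduction to two classes.
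Call a mechanism {\em lottery-free} if the buyer always chooses from a menu of deterministic bundles.
The menu may depend arbitrarily on the sellers' reports and on the broker's coins.
This includes every mixture of deterministic DSIC and IR mechanisms.

\smallskip
{\em Theorem \ref{thm:det} (Informal).
With one additive buyer, two i.i.d.\ items and seller--buyer correlation,
the worst-case approximation ratio of lottery-free mechanisms is $\Theta(H)$.
If they only have to break even in expectation, they can still lose a factor $\Omega(\sqrt H)$
in gain-from-trade to a profitable mechanism with lotteries.}

\smallskip
{\em Theorem \ref{thm:menu} (Informal).
In the same class of markets, mechanisms whose menus have at most $k$ entries, lotteries allowed,
have worst-case approximation ratio $\Omega(H/k^{32})$.}
\smallskip

The upper bound in Theorem \ref{thm:det} comes from buying at a fixed price $t$ and selling at $t+1$.
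So in the worst case, bundling, entry fees and report-dependent prices improve on this rule by at most a constant factor.
Our bounds are asymptotic, and their constants are large and not optimized.
They limit how far the independence assumption of \cite{CLL19} can be weakened,
and say nothing about the best constant under full independence.

The idea is to make information rents act as a fixed cost.
Suppose a monopolist had to pay $K$ for each unit of stock, whether or not she sells it.
For a suitable $K$, no menu in the restricted class is profitable, but the optimal menu is.
A broker has no such cost, since she can buy an item after she has found its buyer.
We create the cost by adding rare {\em outliers}, for which the buyer's value far exceeds the seller's.
Any offer made to ordinary types is available to the outliers and raises their rent.
The difficulty is that the outliers should not be a source of profit themselves.
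We draw them from a distribution under which the rents of the two sides absorb almost all their surplus.
We then show that bundling an outlier with other items does not recover it.

\subsection{Related Work}
{\em Bayesian auctions} with an additive buyer and independent items admit simple constant approximations \cite{BILW14}.
Yao \cite{Yao15} gives a deterministic 69-approximation to the optimal DSIC revenue for many buyers,
assuming only independence across items.
With two i.i.d.\ items, exact optimality may require lotteries \cite{HR15} and even infinite menus \cite{DDT17,Gon18}.
These small gaps are the inputs to our reduction.
Unbounded gaps between deterministic and randomized auctions are known when the buyer's values
for different items are correlated \cite{BCKW10,HN19}.
They are at most $O(\log H)$, since posting a random power of two earns an $\Omega(1/\log H)$ fraction of the welfare.
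Our gap is exponentially larger and holds with independent items.

{\em Two-sided markets} with a profit-maximizing broker go back to \cite{MS83}.
Besides \cite{CLL19}, Cai and Zhao \cite{CZ19} give constant approximations to multi-item profit.
Their costs may be correlated with each other, but are independent of the buyers' values.
Optimal intermediation with correlated single-parameter agents is studied in \cite{GGK16}.
Closest to our construction is the work of Zhang \cite{Zha21} on a single-item broker who knows only the agents' mean values.
His worst-case distribution has zero virtual surplus at every profile in its support but one,
and the distribution in our Lemma \ref{lem:mu} is a discrete version of it.
We also use the favorite-item decomposition of \cite{CDW16}.
Subtracting a cost to turn an exact gap into inapproximability is familiar from cost sharing \cite{FPS01}.
What is new here is that incentive constraints alone generate such a cost, with independent items.

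Finally, for {\em efficiency} under correlated values,
\cite{DS24,BNS26} prove impossibility results for budget-balanced DSIC bilateral trade relative to the first best.
Our efficiency result instead separates two classes of DSIC mechanisms, and requires budget balance only in expectation.

\section{Preliminaries}
There is a set $M$ of $m$ sellers and a set $N$ of additive buyers.
Seller $j$ owns item $j$ and values it at $c_j$, and buyer $i$ values it at $v_{ij}$.
An instance $\cI$ is a joint distribution of $(v,c)$.
It is {\em $H$-bounded} if all values lie in $\{0,\dots,H\}$.
It has {\em i.i.d.\ items} if the $m$ vectors $(c_j,(v_{ij})_{i\in N})$ are independent and identically distributed.
The coordinates of one such vector may be correlated.

A mechanism $\cM=(x^B,x^S,p^B,p^S)$ maps the reports to probabilities $x^B_{ij}$ that buyer $i$ gets item $j$,
probabilities $x^S_j\ge\sum_i x^B_{ij}$ that seller $j$ gives it up,
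payments $p^B_i$ from the buyers, and payments $p^S_j$ to the sellers.
The utilities are $\sum_j v_{ij}x^B_{ij}-p^B_i$ and $p^S_j-c_jx^S_j$.
The mechanism is DSIC and IR if, whatever the others report, the true report maximizes each agent's utility and makes it nonnegative.
Every mechanism below is required to be DSIC and IR.
It does not matter which reports outside the support are allowed:
the mechanisms we construct satisfy the constraints for all nonnegative reports,
and our impossibility results use them only within the support of $\cI$.

The profit, the gain-from-trade and the volume of $\cM$ are
\begin{gather*}
PFT(\cM;\cI)=\bE\Big[\sum_i p^B_i-\sum_j p^S_j\Big],\qquad
GFT(\cM;\cI)=\bE\Big[\sum_{i,j}v_{ij}x^B_{ij}-\sum_jc_jx^S_j\Big],\\
VOL(\cM;\cI)=\bE\sum_{i,j}x^B_{ij}.
\end{gather*}
Let $OPT(\cI)$ be the optimal profit and $FB(\cI)=\bE\sum_j(\max_i v_{ij}-c_j)^+$ the first-best gain-from-trade.
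By IR and feasibility, $PFT\le GFT\le FB$.
Except in Lemma \ref{lem:posted} there is a single buyer, and we drop the index $i$.

Let $F$ be a distribution on $\{0,\dots,V\}$ with support $T$, where $V\ge1$.
An {\em auction} $\cA=(x,p)$ for $F^m$ is an incentive-compatible (IC) and IR rule that gives each type $d\in T^m$
an allocation $x(d)\in[0,1]^m$ and a real payment $p(d)$.
Its revenue and stock are
$$REV(\cA)=\bE_{d\sim F^m}\,p(d),\qquad STK(\cA)=\sum_{j\in M}\max_{d\in T^m}x_j(d).$$
If the smallest payment is $-q<0$, then every type has utility at least $q$, and all payments can be raised by $q$.
So payments can be made nonnegative without losing revenue.

A {\em menu class} $\cC$ is a family of subsets of $[0,1]^m$ that is closed under taking subsets.
A {\em $\cC$-rule} is an IC and IR rule for the buyer whose set of allocation vectors belongs to $\cC$,
and a {\em $\cC$-auction} is an auction that is a $\cC$-rule.
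We call $\cM$ a {\em $\cC$-mechanism} if, for every $c$,
the rule $(x^B(\cdot,c),p^B(\cdot,c))$ is a probability mixture of $\cC$-rules.
When $\cC$ consists of the subsets of $\{0,1\}^m$, we say $\cM$ is {\em lottery-free}.
When $\cC$ consists of the sets of at most $k$ vectors, we say $\cM$ has {\em menu size} at most $k$.

\section{A Reduction from Auctions to Two-Sided Markets}\label{sec:reduction}
The reduction starts from an auction problem in which $\cC$ falls slightly short.

\begin{definition}
For $\eps>0$, a pair $(F,\cC)$ has an {\em $\eps$-gap} on $m$ items if there is $\rho\ge0$ such that
every $\cC$-auction $\cA$ for $F^m$ has $REV(\cA)\le\rho\cdot STK(\cA)$,
while some auction $\cA^*$ for $F^m$ has $REV(\cA^*)\ge m(\rho+\eps V)$.
\end{definition}

No auction earns more than $mV$, so $\rho+\eps V\le V$ and $\eps\le1$.

The outliers come from a distribution over intervals.
For an integer $L\ge1$, let $\gamma=2/(L+1)$.
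For integers $0\le a<b\le L$, write $n=b-a$ and define
$$
\mu(a,b)=
\begin{cases}
2\gamma/\big(n(n+1)(n+2)\big) & \text{if } a>0 \text{ and } b<L,\\
\gamma/\big(n(n+1)\big) & \text{if exactly one of } a=0 \text{ and } b=L \text{ holds},\\
\gamma/L & \text{if } (a,b)=(0,L).
\end{cases}
$$

\begin{lemma}\label{lem:mu}
The function $\mu$ is a probability distribution with the following properties.
\begin{enumerate}
\item[(i)] $\Pr[a=0]=\gamma$, and $\Pr[n\ge t\mid a=0]=1/t$ for $1\le t\le L$.
For $1\le a_0<L$, $\Pr[a=a_0]=\gamma/2$, and $\Pr[n\ge t\mid a=a_0]=\frac{2}{t(t+1)}$ for $1\le t\le L-a_0$.
\item[(ii)] For every $(a,b)\ne(0,L)$,
$\ \sum_{b'>b}\mu(a,b')+\sum_{a'<a}\mu(a',b)=(b-a)\mu(a,b)$.
\item[(iii)] $\bE(n-t)^+\le 2/(t+1)$ for every integer $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By telescoping, $\sum_{b'\ge b}\mu(a,b')$ equals $\gamma/(n(n+1))$ if $a>0$ and $\gamma/n$ if $a=0$.
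This gives (i), and the total mass is $\gamma+(L-1)\gamma/2=1$.

For (ii), note that $\mu$ is invariant under $(a,b)\mapsto(L-b,L-a)$.
If $a>0$ and $b<L$, both sums equal $\gamma/((n+1)(n+2))$.
If exactly one of $a=0$ and $b=L$ holds, one sum is empty and the other is $\gamma/(n+1)$.
In each case the total is $n\mu(a,b)$.

Telescoping once more gives $\Pr[a\le a_0,\ b\ge b_0]=\gamma/(b_0-a_0)$ for $0\le a_0<b_0\le L$.
Since $(n-t)^+$ counts the integer intervals of length $t+1$ inside $[a,b]$,
its expectation is $(L-t)^+\gamma/(t+1)$. This proves (iii).
\end{proof}

If $a$ and $b$ are a seller's and a buyer's values, (ii) says that the surplus from trading at $(a,b)$
equals the rent that this trade forces the broker to leave to other types.

\medskip\noindent
{\bf Reduction.}
Let $(F,\cC)$ have an $\eps$-gap on $m\ge2$ items. Set
$$
\kappa=\frac{\eps V}{4},\qquad K=\rho+2\kappa\le V,\qquad
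s=\Big\lceil\frac{260\,m^3V}{\eps}\Big\rceil,\qquad \eta=\frac{K}{2s}.
$$
None of these depends on $L$.
The instance $\cI_L$ draws each item $j$ independently, as follows.
\begin{itemize}
\item Draw $(a_j,b_j)\sim\mu$, let $n_j=b_j-a_j$, and set $c_j=2sa_j$.
\item With probability $1-\eta$ the item is {\em ordinary}, and $v_j-c_j$ is an independent draw from $F$.
\item With probability $\eta$ the item is an {\em outlier}, and $v_j=(2b_j-1)s$.
\end{itemize}
This instance is $2sL$-bounded and has i.i.d.\ items.
We write $d_j=v_j-c_j$. An outlier has $d_j=(2n_j-1)s>V$.

We first show that the unrestricted broker's profit does not vanish as $L$ grows.

\begin{lemma}\label{lem:opt}
For every $L\ge 1$, $OPT(\cI_L)\ge m\kappa$ and $FB(\cI_L)\le3mV$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mu}(iii), $\bE\,d_j\le V+2s\eta\,\bE\,n_j\le V+2K\le3V$, which bounds $FB(\cI_L)$.

Take $\cA^*=(x^*,p^*)$ with nonnegative payments.
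Form a menu of pairs $(y,\pi)$ consisting of $(0,0)$, the outcomes of $\cA^*$,
and all pairs obtained from these by setting some coordinates of $y$ to zero.
Given the reports, round each $c_j$ up to a multiple $\hat c_j$ of $2s$.
Choose the pair that maximizes $(v-\hat c)\cdot y-\pi$, breaking ties toward larger $\pi$ and then by a fixed order.
Set $x^B=x^S=y$, charge the buyer $\hat c\cdot y+\pi$, and pay seller $j$
$$
p^S_j=\hat c_j\,y_j+2s\sum_{t\ge1}x^S_j(v,\hat c_j+2st,\hat c_{-j}).
$$
The buyer gets a best entry from a menu whose prices he cannot affect, so he is truthful and has nonnegative utility.
Adding the optimality inequalities for two values of $\hat c_j$ shows that $y_j$ is non-increasing in $c_j$.
Also $y_j=0$ when $\hat c_j>v_j$.
The payment above equals $c_jy_j+\int_{c_j}^\infty x^S_j(v,z,c_{-j})\,dz$,
the truthful and IR payment for a monotone rule \cite{Mye81}.

On the support, $\hat c=c$, and the profit is $\pi$ less the sellers' utilities.
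We always have $\pi\ge0$, and $\pi\ge p^*(d)$ if all items are ordinary.
The sum defining $p^S_j$ has no nonzero term for an ordinary item and at most $n_j-1$ nonzero terms for an outlier.
So each seller's expected utility is at most $2s\eta\,\bE(n_j-1)\le K$. Therefore
$$
OPT(\cI_L)\ge(1-\eta)^mREV(\cA^*)-mK\ge m(\rho+4\kappa)-m^2\eta V-mK\ge m\kappa,
$$
where we used $REV(\cA^*)\le mV$ and $\eta\le\eps/(4m)$.
\end{proof}

For $\cC$-mechanisms, the rents cancel the revenue except near the two ends of the value range.
The next lemma is the core of the argument, and is proved in Appendix \ref{app:main}.

\begin{lemma}\label{lem:main}
For every $L\ge1$ and every $\cC$-mechanism $\cM$,
$$PFT(\cM;\cI_L)+\kappa\cdot VOL(\cM;\cI_L)\le\frac{7m^3V}{L+1}.$$
\end{lemma}

The two lemmas together give the reduction.

\begin{theorem}\label{thm:reduction}
Let $F$ be a distribution on $\{0,\dots,V\}$, and let $(F,\cC)$ have an $\eps$-gap on $m\ge2$ items.
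For every integer $H\ge522\,m^3V/\eps$, there is an $H$-bounded instance $\cI$
with one additive buyer and $m$ i.i.d.\ items such that $OPT(\cI)\ge m\eps V/4$ and every $\cC$-mechanism $\cM$ has
$$PFT(\cM;\cI)\le\frac{16000\,m^5V}{\eps^2H}\cdot OPT(\cI).$$
\end{theorem}

\begin{proof}
Since $s\le261\,m^3V/\eps$, we have $L=\lfloor H/(2s)\rfloor\ge1$. Take $\cI=\cI_L$.
As $L+1>H/(2s)$, Lemma \ref{lem:main} gives $PFT(\cM;\cI)\le14m^3Vs/H\le4000\,m^6V^2/(\eps H)$.
Lemma \ref{lem:opt} completes the proof.
\end{proof}

\section{Lower Bounds for Two-Sided Markets with Additive Valuations}

\subsection{Lottery-Free Mechanisms}
We use a distribution of Hart and Reny \cite{HR15}.
Let $F_0$ take the values $1,2,4$ with probabilities $\frac16,\frac12,\frac13$, so that $V=4$.
They showed that lotteries are needed for $F_0^2$. We verify the quantitative form that the reduction uses.

\begin{lemma}\label{lem:det}
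If $\cC$ consists of the subsets of $\{0,1\}^2$, then $(F_0,\cC)$ has a $\frac1{144}$-gap on two items.
\end{lemma}

\begin{proof}
We take $\rho=5/3$. Weight the values $1,2,4$ by $1,3,2$, and each type by the product, for a total weight of 36.
Let $\cA^*$ offer probability $1/2$ of either one item at price 1, and both items at price 4.
With ties broken toward higher prices, $(1,1)$ pays 0, the types $(2,1)$ and $(1,2)$ pay 1, and all others pay 4.
The revenue is $(6+29\cdot4)/36=2(\rho+\frac1{36})$, as required.

Now consider a deterministic auction.
With stock 0 its revenue is at most 0.
With stock 1 it sells a single item, and earns at most $\max\{1,\,2\cdot\frac56,\,4\cdot\frac13\}=\rho$.
For stock 2, we show that the weighted sum $W$ of the payments is at most $120=36\cdot2\rho$.
Values are integers, so rounding all payments up to integers preserves IC and IR.
Let $q_1,q_2,P$ be the prices of $\{1\},\{2\},\{1,2\}$, infinite for a set that no type receives.
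No type pays more than $P$.
Call a type {\em low} if both values are at most 2. The low types have weight 16.

\begin{itemize}
\item If $P\le3$, then $W\le108$.
\item If $P=4$ and $(2,2)$ does not get both items, then every low type pays at most 2, and $W\le32+80=112$.
\item If $P=4$ and $(2,2)$ gets both items, then $q_1,q_2\ge2$, and $(1,1)$ pays at most 0.
Type $(2,1)$ pays a positive amount only if $q_1=2$, in which case $(4,1)$ also pays at most 2.
These two types contribute at most $\max\{3\cdot2+2\cdot2,\,2\cdot4\}=10$, as do their mirror images.
Hence $W\le20+25\cdot4=120$.
\item If $P\ge5$ and, say, $q_1\le2$, then $(2,1),(2,2),(4,1),(4,2)$ prefer item 1 to the bundle and pay at most 2.
They have weight 20.
The types $(1,1),(1,2),(1,4),(2,4)$ pay at most $1,2,5,6$ by IR, and $(4,4)$ pays at most $q_1+4\le6$.
Hence $W\le40+1+6+10+36+24=117$.
\item If $P\ge5$ and $q_1,q_2\ge3$, then the low types pay at most 0.
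For $P\le6$ this gives $W\le20\cdot6=120$.
For $P\ge7$ only $(4,4)$ can get both items, and $W\le16\cdot4+4\cdot8=96$.\qedhere
\end{itemize}
\end{proof}

The matching guarantee is elementary and needs no independence.

\begin{lemma}\label{lem:posted}
For every $H$-bounded instance $\cI$ with $H\ge1$ and any numbers of items and additive buyers,
some deterministic posted-price mechanism has profit at least $FB(\cI)/H\ge OPT(\cI)/H$.
\end{lemma}

\begin{proof}
For $t\in\{0,\dots,H-1\}$, trade item $j$ if $c_j\le t$ and some buyer values it at $t+1$ or more.
The first such buyer gets it and pays $t+1$, and the seller receives $t$. This is DSIC and IR.
Item $j$ is traded for exactly $(\max_iv_{ij}-c_j)^+$ values of $t$, so the $H$ profits sum to $FB(\cI)$.
\end{proof}

\begin{theorem}\label{thm:det}
For every sufficiently large $H$, there is an $H$-bounded instance $\cI$ with one additive buyer and two i.i.d.\ items
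such that the following hold, with absolute constants.
\begin{enumerate}
\item[(i)] $OPT(\cI)=\Theta(1)$ and $FB(\cI)=\Theta(1)$.
\item[(ii)] Every lottery-free mechanism has profit $O(1/H)$.
\item[(iii)] Every lottery-free mechanism with nonnegative expected profit has volume $O(1/H)$
and gain-from-trade $O(1/\sqrt H)$.
\end{enumerate}
In particular, over $H$-bounded instances with one additive buyer and two i.i.d.\ items,
the worst-case ratio between the optimal profit and the best lottery-free profit is $\Theta(H)$.
\end{theorem}

\begin{proof}
Apply the reduction to Lemma \ref{lem:det} with $L=\lfloor H/(2s)\rfloor$.
Now $s$, $K$ and $\kappa$ are absolute constants.
Lemma \ref{lem:opt} gives (i), and Lemma \ref{lem:main} gives (ii) and the volume bound in (iii).
For every integer $t\ge0$, we have $d_j\le V+2st+2s(n_j-t)^+\,\bI[j\text{ is an outlier}]$.
By Lemma \ref{lem:mu}(iii),
$$GFT(\cM;\cI)\le\bE\sum_jd_jx^B_j\le(V+2st)\,VOL(\cM;\cI)+\frac{4K}{t+1}.$$
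Taking $t=\lceil\sqrt H\rceil$ proves (iii).
Finally, the worst-case ratio is at least $H/(5\cdot10^{10})$ by Theorem \ref{thm:reduction},
and at most $H$ by Lemma \ref{lem:posted}.
\end{proof}

\subsection{Mechanisms with Small Menus}
The profitable mechanism in Theorem \ref{thm:det} offers only two nontrivial lotteries.
We next show that no fixed number of lotteries suffices in general.

For a distribution $G$ on $[0,1]$, let $R_r(G)$ be the supremum of the revenue from an additive buyer with values drawn from $G^2$,
over menus with at most $r$ entries besides the free empty one.
Prices are nonnegative and ties go to the higher price.
Let $R_\infty(G)$ be the supremum over all menus.
Gonczarowski \cite[Theorem 2]{Gon18} proves that, for the distribution $G$ with density $2(1-x)$,
coming within an additive $\delta$ of $R_\infty(G)$ requires $\Omega(\delta^{-1/4})$ entries.
That is, there is a constant $\delta_0\in(0,1]$ such that
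\begin{equation}\label{eq:gon}
R_r(G)\le R_\infty(G)-\delta_0/r^4\qquad\text{for all } r\ge1.
\end{equation}

\begin{lemma}\label{lem:menu}
Let $\cC$ consist of the sets of at most $k$ vectors in $[0,1]^2$.
There is a distribution $F$ on $\{0,\dots,V\}$ with $V=O(k^{16})$
such that $(F,\cC)$ has a $\delta_0/(4k^8)$-gap on two items.
\end{lemma}

\begin{proof}
Let $r=k^2$ and $V=\lceil288\,r^8/\delta_0^2\rceil$.
For $X\sim G$, let $F$ be the distribution of $\lfloor VX\rfloor$, and $G'$ that of $\lfloor VX\rfloor/V$.
We compare $G$ and $G'$ by the standard discounting argument (see, e.g., \cite{HN19}).
Take a menu, closed without loss of generality, and multiply its prices by $1-\lambda$, where $\lambda=\sqrt{2/V}$.
Let $v$ and $v'$ differ by at most $1/V$ in each coordinate.
Suppose $v$ picks $(y,p)$ from the old menu and $v'$ picks $(y',(1-\lambda)p')$ from the new one.
Adding the two optimality inequalities gives $\lambda(p'-p)\ge(v-v')\cdot(y'-y)\ge-\lambda^2$.
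Since $p\le2$, the payment falls by at most $3\lambda$.
Thus $R_r$ and $R_\infty$ each differ by at most $3\lambda$ between $G$ and $G'$.
As $6\lambda\le\delta_0/(2r^4)$, Inequality \eqref{eq:gon} gives
$$R_\infty(G')\ge R_r(G')+\delta_0/(2r^4).$$
Set $\rho=VR_r(G')/2$ and $\eps=\delta_0/(4r^4)$.
The optimal auction for $F^2$ earns $VR_\infty(G')\ge2(\rho+\eps V)$.

Let $\cA$ be a $\cC$-auction. If its stock is 0, its revenue is at most 0.
Otherwise, add its allocation and payment rules to those of its mirror image, in which the two items exchange roles,
and divide by $STK(\cA)$.
The allocations stay in $[0,1]^2$, and IC and IR are preserved.
Each allocation vector of $\cA$ has a single price, so the new auction has at most $k^2$ outcomes.
Its revenue $2REV(\cA)/STK(\cA)$ is therefore at most $VR_r(G')=2\rho$.
\end{proof}

\begin{theorem}\label{thm:menu}
There is a constant $C$ such that, for all integers $k,H\ge1$,
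some $H$-bounded instance $\cI$ with one additive buyer and two i.i.d.\ items has $OPT(\cI)>0$ and
$$PFT(\cM;\cI)\le\frac{Ck^{32}}{H}\cdot OPT(\cI)$$
for every mechanism $\cM$ of menu size at most $k$.
\end{theorem}

\begin{proof}
In Lemma \ref{lem:menu}, $V/\eps^2=O(k^{32})$.
If $H$ meets the threshold of Theorem \ref{thm:reduction}, apply that theorem.
Otherwise $H=O(k^{24})$, and for large $C$ any instance with positive optimal profit will do.
\end{proof}

\section{Conclusion and Open Problems}
Independence across items makes deterministic auctions approximately optimal, but it does not do so for a broker.
Once a seller's value may be correlated with the buyer's value for her item,
the worst-case ratio of lottery-free mechanisms rises from at most 8 to $\Theta(H)$, already with two i.i.d.\ items.

Our instances use strong correlation and heavy-tailed differences $v_j-c_j$.
It would be interesting to know whether a condition such as affiliation restores a constant approximation.
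We also leave open the case where the sellers are correlated only with each other,
and the correct dependence on $k$ in Theorem \ref{thm:menu}.

\appendix
\section{Proof of Lemma \ref{lem:main}}\label{app:main}
The {\em level} $\ell_j$ of item $j$ is 0 if it is ordinary and $n_j$ if it is an outlier.
Let $w_0=V$ and $w_n=(2n-1)s$ for $n\ge1$.
Then $0\le d_j\le w_{\ell_j}$, and $d_j=w_{\ell_j}$ for an outlier.
Let $\beta=mV/s$ and $\theta=(1-\eta)^{m-1}$. The choice of $s$ and $\eta$ gives
\begin{equation}\label{eq:par}
m^2\beta\le\eps/260,\qquad \eta s=K/2,\qquad \theta\ge1-m\eta\ge1-\beta.
\end{equation}
Write $x=x^B$, and let $\pi=p^B-c\cdot x$ be the markup paid by the buyer.
Let $\psi_j=0$ if item $j$ is ordinary, and
$$\psi_j=\frac{2s\sum_{a'<a_j}\mu(a',b_j)}{\mu(a_j,b_j)}$$
if it is an outlier. Both $\ell_j$ and $\psi_j$ are determined by $(c_j,v_j)$.
We first account for the sellers' rents.

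\begin{lemma}\label{lem:sellers}
Every mechanism $\cM$ has $PFT(\cM;\cI_L)\le\bE\big[\pi-\sum_j\psi_jx_j\big]$.
\end{lemma}

\begin{proof}
Since $x^S_j\ge x_j$ and $c_j\ge0$, the profit at each profile is at most $\pi$ less the sellers' utilities.
So it suffices to show that seller $j$'s expected utility is at least $\bE[\psi_jx_j]$.
When item $j$ is ordinary, we use only IR.
For an outlier, fix $b_j=b$, which fixes $v_j$, and fix the values $(c_h,v_h)$ of all other items.
For $0\le a<b$, let $U(a)$ be seller $j$'s utility and $y(a)$ the value of $x_j$ when $c_j=2sa$.
DSIC and $x^S_j\ge x_j$ give $U(a)\ge U(a+1)+2s\,y(a+1)$ for $a<b-1$, and IR gives $U(b-1)\ge0$. Thus
$$\sum_{a<b}\mu(a,b)U(a)\ge2s\sum_{a<b}y(a)\sum_{a'<a}\mu(a',b).$$
Multiply by $\eta$, sum over $b$, and average over the other items, which are independent of item $j$.
\end{proof}

Until the final step, fix a seller profile $c=2s(a_1,\dots,a_m)$ in the support and a $\cC$-rule for the buyer.
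All expectations are now conditional on $c$, so the coordinates of $d$ are independent.
A {\em type} is a vector $d$ in the conditional support.
The buyer's utility $u(d)=d\cdot x(d)-\pi(d)$ is nonnegative, and IC reads
\begin{equation}\label{eq:ic}
u(d')\ge u(d)+(d'-d)\cdot x(d).
\end{equation}
In particular, $x_j$ is non-decreasing in $d_j$. We will bound $\Phi+\kappa Q$, where
$$\Phi=\bE\Big[\pi-\sum_j\psi_jx_j\Big],\qquad Q=\bE\sum_jx_j.$$

For $n\ge0$, let $\alpha_j(n)$ be the maximum of $x_j(d)$ over the types whose levels are all at most $n$,
and let $\sigma(n)=\sum_j\alpha_j(n)$.
For $1\le t\le L-a_j$, let $z_j(t)$ be the minimum of $x_j(d)$ over the types with $\ell_j=t$ and all other items ordinary.
For $t>L-a_j$, set $z_j(t)=1$.
All these functions are non-decreasing.
The next lemma says that high outliers must receive almost all of the stock offered at lower levels.

\begin{lemma}\label{lem:stock}
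For all $n\ge0$ and $t\ge1$, $\ \sum_jz_j(t)\ge(1-2mw_n/w_t)\,\sigma(n)$.
\end{lemma}

\begin{proof}
It suffices to show $z_j(t)\ge\alpha_j(n)-2w_n\sigma(n)/w_t$ for each $j$.
This is clear if $t>L-a_j$.
Otherwise let $d^*$ attain $\alpha_j(n)$, let $d'$ attain $z_j(t)$,
and obtain $d''$ from $d'$ by replacing its $j$-th coordinate with any element of $T$.
Both $d^*\cdot x(d^*)$ and $d''\cdot x(d'')$ are at most $w_n\sigma(n)$. By \eqref{eq:ic},
\begin{align*}
u(d')&\ge u(d^*)+w_t\alpha_j(n)-w_n\sigma(n),\\
u(d^*)&\ge u(d'')-w_n\sigma(n),\\
u(d'')&\ge u(d')-w_tz_j(t).
\end{align*}
Adding the three inequalities proves the claim.
\end{proof}

If some item is an outlier, let the {\em favorite} $J$ be the item of highest level, with ties going to the smallest index.
As in \cite{CDW16}, we apply the buyer's incentive constraints along the favorite coordinate.

\begin{lemma}\label{lem:dual}
$\Phi\le\rho\,\sigma(0)-\textsc{Rent}-\textsc{Loss}+\textsc{Cross}+K\cdot|\{j:a_j=0\}|$, where
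\begin{gather*}
\textsc{Rent}=\frac{\theta K}{2}(1-\beta)\,\sigma(0),\qquad
\textsc{Loss}=\frac{\theta K}{2}\sum_j\bE\,z_j(n_j),\\
\textsc{Cross}=\sum_j\bE\Big[\bI[J=j]\sum_{h\ne j}d_hx_h(d)\Big].
\end{gather*}
\end{lemma}

\begin{proof}
The restriction of $(x,\pi)$ to $T^m$ is a $\cC$-auction with stock $\sigma(0)$.
So the event that all items are ordinary contributes at most $(1-\eta)^m\rho\,\sigma(0)\le\rho\,\sigma(0)$ to $\Phi$.

On the event $J=j$, since $\psi_h\ge0$,
$$\pi-\sum_h\psi_hx_h\le\big[(d_j-\psi_j)x_j-u\big]+\sum_{h\ne j}d_hx_h.$$
The last sum gives \textsc{Cross}.
To bound the bracket, fix $d_{-j}$.
Then $J=j$ exactly when $\ell_j\ge n_0$, for some $n_0\ge1$ that depends on $d_{-j}$.
We may assume $n_0\le L-a_j$, as the event is otherwise empty.
Write $\mu_n=\mu(a_j,a_j+n)$, and write $x_j(n),u(n),\psi_j(n)$ for the values at level $\ell_j=n$.
By \eqref{eq:ic}, $u(n)\ge u(n_0)+2s\sum_{n_0\le n'<n}x_j(n')$. Hence
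\begin{align*}
&\sum_{n\ge n_0}\mu_n\big[(w_n-\psi_j(n))x_j(n)-u(n)\big]\\
&\qquad\le\sum_{n\ge n_0}\Big[\Big(\mu_n\big(2sn-s-\psi_j(n)\big)-2s\sum_{n'>n}\mu_{n'}\Big)x_j(n)-\mu_nu(n_0)\Big]\\
&\qquad\le\sum_{n\ge n_0}\mu_n\big[\,2sL\cdot\bI[a_j=0,\,n=L]-s\,x_j(n)-u(n_0)\big],
\end{align*}
where the last step is Lemma \ref{lem:mu}(ii).

The probability of level $n$ is $\eta\mu_n/\sum_{n'}\mu_{n'}$.
We normalize accordingly, average over $d_{-j}$, and sum over $j$.
By Lemma \ref{lem:mu}(i), the first term contributes at most $2sL\cdot\eta/L=K$ for each $j$ with $a_j=0$.
The other two terms are nonpositive, and we keep them only when all items other than $j$ are ordinary.
This has probability $\theta$, and then $n_0=1$ and $x_j(n)\ge z_j(n)$.
So the second term contributes at most $-\theta\eta s\sum_j\bE\,z_j(n_j)=-\textsc{Loss}$.
Moreover, applying \eqref{eq:ic} with the type that attains $\alpha_j(0)$ gives $u(1)\ge s\,\alpha_j(0)-V\sigma(0)$.
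So the third term contributes at most $-\theta\eta(s-mV)\sigma(0)=-\textsc{Rent}$.
\end{proof}

Each of \textsc{Rent} and \textsc{Loss} is at least about $K\sigma(0)/2$, and together they form the fixed cost.
The term \textsc{Cross} bounds what the broker gains by bundling an outlier with other items.
It need not vanish as $L$ grows, so we charge it to a small part of \textsc{Loss}.
Let $\nu$ be a random positive integer with $\Pr[\nu\ge t]=\frac2{t(t+1)}$, so that $\bE\,\nu=2$.
Let $\tau_j=\Pr[\nu>L-a_j]$.

\begin{lemma}\label{lem:interior}
If $a_j\ge1$ for all $j$, then $\Phi+\kappa Q\le\frac V2\sum_j\tau_j$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mu}(i), $n_j$ is distributed as $\min\{\nu,L-a_j\}$.
With $Z=\sum_j\bE\,z_j(\nu)$, this gives
\begin{equation}\label{eq:loss}
\textsc{Loss}\ge\frac{\theta K}2\Big(Z-\sum_j\tau_j\Big).
\end{equation}
Lemma \ref{lem:stock} with $n=0$ and $t=1$ gives $Z\ge(1-2\beta)\sigma(0)$.
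For $n\ge1$ we have $w_{4mn}\ge4mw_n$, so the same lemma gives $\sigma(n)\le2\sum_jz_j(4mn)$.
For $t\ge1$ and $t'=\lceil t/(4m)\rceil$,
$$\Pr[4m\nu\ge t]=\frac{2}{t'(t'+1)}\le16m^2\Pr[\nu\ge t].$$
Each $z_j$ is nonnegative and non-decreasing, so $\bE\,z_j(4m\nu)\le16m^2\,\bE\,z_j(\nu)$.
Thus $\bE\,\sigma(\nu)\le32m^2Z$.

When $J=j$, all levels are at most $n_j$, so $x_h(d)\le\alpha_h(n_j)$ for every $h$.
Also $\bE\,d_h\le V+2s\eta\,\bE\,\nu\le3V$. By independence across items,
$$
\textsc{Cross}\le\sum_j\eta\sum_{h\ne j}\bE[d_h]\,\bE[\alpha_h(n_j)]\le3m\eta V\,\bE\,\sigma(\nu),
\qquad Q\le\sigma(0)+m\eta\,\bE\,\sigma(\nu).
$$
Since $\kappa\le V$ and $m\eta V=\beta K/2$, it follows that
\begin{equation}\label{eq:cross}
\textsc{Cross}+\kappa Q\le\kappa\,\sigma(0)+128m^2\beta\cdot\frac K2\,Z.
\end{equation}
Substituting \eqref{eq:loss}, \eqref{eq:cross} and $\theta\ge1-\beta$ into Lemma \ref{lem:dual} gives
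$$
\Phi+\kappa Q\le\Big(\rho+\kappa-\frac K2(1-2\beta)\Big)\sigma(0)-\frac K2(1-129m^2\beta)\,Z+\frac K2\sum_j\tau_j.
$$
By \eqref{eq:par}, $1-129m^2\beta>0$, so we may replace $Z$ by its lower bound $(1-2\beta)\sigma(0)$.
The coefficient of $\sigma(0)$ is then at most
$$
\rho+\kappa-K+\frac K2(129m^2+4)\beta\le-\kappa+65m^2\beta V\le0,
$$
by $K=\rho+2\kappa\le V$, $m\ge2$ and \eqref{eq:par}.
\end{proof}

At the lower end of the value range a crude bound is enough.

\begin{lemma}\label{lem:boundary}
For every $c$ in the support, $\Phi+\kappa Q\le3m^2V$.
\end{lemma}

\begin{proof}
When $J=j$ and $h\ne j$, we have $d_h=\min\{d_j,d_h\}\le V+2s\min\{\ell_j,\ell_h\}$.
By Lemma \ref{lem:mu}(i), $\Pr[\ell_j\ge t]\le\eta/t$ for every $j$ and $t\ge1$,
so $\bE\min\{\ell_j,\ell_h\}\le\sum_{t\ge1}\eta^2/t^2\le2\eta^2$. Therefore
$$\textsc{Cross}\le\binom m2(V+4s\eta^2)=\binom m2(V+2K\eta)\le m^2V.$$
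Dropping \textsc{Rent} and \textsc{Loss} in Lemma \ref{lem:dual} gives
$\Phi+\kappa Q\le m\rho+m^2V+mK+m\kappa\le3m^2V$.
\end{proof}

We can now average over the sellers' values.

\begin{proof}[Proof of Lemma \ref{lem:main}]
For fixed $c$, the quantity $\Phi+\kappa Q$ is linear in the buyer's rule,
and the bounds in Lemmas \ref{lem:interior} and \ref{lem:boundary} do not depend on the rule.
So they hold for mixtures of $\cC$-rules as well.
By Lemma \ref{lem:mu}(i), some $a_j$ equals 0 with probability at most $m\gamma$, and
$$
\bE_c\big[\tau_j\,\bI[a_j\ge1]\big]=\frac\gamma2\sum_{t=1}^{L-1}\frac2{(t+1)(t+2)}\le\frac\gamma2.
$$
By Lemma \ref{lem:sellers}, every $\cC$-mechanism $\cM$ thus satisfies
\[
PFT(\cM;\cI_L)+\kappa\cdot VOL(\cM;\cI_L)\le\bE_c[\Phi+\kappa Q]
\le3m^3V\gamma+\frac{mV\gamma}4\le\frac{7m^3V}{L+1}.\qedhere
\]
\end{proof}

\end{document}
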